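\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\epol}{\pi^{\mathrm e}}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}

\begin{document}

\title{Off-Policy Evaluation with Hindsight Weights:\\ Lower Confidence Bounds under Batch Updates over Arbitrary Policy Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Efficient \emph{off-policy evaluation} (OPE) from several batches weights each sample by the propensity pooled over all batches. Under a contextual bandit algorithm, these weights depend on policies trained on the very samples being weighted. Martingale methods then fail, and existing guarantees need the policy to stabilize or to lie in a small class. We show that lower confidence bounds need neither. Suppose that each update is \emph{monotone}, as are penalized maximization of estimated reward over an arbitrary policy class and Bernoulli Thompson sampling. Then weights that look one batch ahead satisfy the same one-sided exponential inequality as nonrandom weights. One batch is the exact limit: every other weighting by pointwise propensities overestimates the policy value by a constant under some monotone algorithm. With two batches, or with elimination in any number of batches, the fully pooled weights are valid, even under deficient support. The proof writes an exponential moment as the expected number of fixed points of a random map and shows that there is at most one. There is no loss in the constant for Poisson batch sizes, and fixed sizes cost at most a logarithmic term per batch.
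\end{abstract}

\section{Introduction}
Contextual bandit systems in advertising and recommendation usually retrain their policy at fixed intervals, so their logs consist of batches. \emph{Off-policy evaluation} (OPE) uses such a log to assess a candidate policy. Before the candidate is deployed, one typically asks for a lower confidence bound on its value \citep{thomas2015}. If the logging policies were fixed in advance, the efficient approach would be to divide each reward by the propensity pooled over all batches \citep{kallus2021}. In a bandit log, this is a \emph{hindsight weight}: it involves later policies, and those were fitted to the reward it multiplies.

There are three standard responses. (a) One can use only weights known before the sample arrives, so that the error is a martingale \citep{luedtke2016,hadad2021,zhan2021,waudby2024}. Such weights must be chosen without knowing whether an action will be tried again. (b) One can assume that the design stabilizes, so that hindsight weights are nearly deterministic \citep{hahn2011,li2023,shen2026}. (c) One can bound the error uniformly over all possible logging policies and pay for the complexity of that class. \citet{kato2020} suggest that batch updates release the weights from the martingale requirement and also help with deficient support. Their limit theorem, however, assumes that the weights converge to constants. This leaves open how much hindsight is allowed when nothing converges.

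This paper answers that question for lower confidence bounds. We use a property that the three approaches ignore: learning algorithms move toward actions that did well. The resulting bounds have three features. (i) They hold in finite samples, with no convergence assumption. (ii) They contain no term for the size of the covariate space or the policy class, and hold even if the policy memorizes its training data. (iii) They allow the support to change with the batch, the covariate, and the data.

There are three contributions. First, we prove an exponential inequality for weights that look one batch ahead (Theorem~\ref{thm:main}). Second, we prove that these are exactly the pointwise propensity weights that are safe under all monotone algorithms (Theorem~\ref{thm:converse}). Third, we show that irreversible updates, such as elimination, allow full pooling over any number of batches (Theorem~\ref{thm:elim}).

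\section{Problem Setting}
We first describe the log, the estimand, and the update rules.

\subsection{Data-Generating Process}
Let $\mathcal X$ be a standard Borel space of covariates and let $\mathcal A=\{1,\dots,K\}$. We write $s=(x,a)\in\mathcal S=\mathcal X\times\mathcal A$ for a \emph{pair}, and $\pi(s)=\pi(a\mid x)$. Rewards are nonnegative. The covariate law $p(dx)$ and the reward law $p(dy\mid s)$ are the same in all batches.

The log $D$ consists of batches $B_1,\dots,B_M$, each a finite multiset of \emph{records} $(s,y)$. Let $\zeta$ be an independent random seed and let $\Omega_\tau=(\zeta,B_1,\dots,B_\tau)$. The \emph{behavior policy} $\pi_\tau$ is a function of $\Omega_{\tau-1}$. Given $\Omega_{\tau-1}$,
\begin{equation}\label{eq:dgp}
|B_\tau|\sim\mathrm{Poisson}(n_\tau),\qquad\text{with records i.i.d. from }p(dx)\,\pi_\tau(a\mid x)\,p(dy\mid x,a).
\end{equation}
Poisson sizes describe batches that end by the clock. Section~\ref{sec:fixed} treats fixed sizes. The analyst knows the $n_\tau$ and can evaluate the deployed policies at the logged pairs. All maps are assumed jointly measurable.

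\subsection{Off-Policy Evaluation}
Let $\mu$ be the product of $p(dx)$ and counting measure on $\mathcal A$. Let $f^*(s)$ and $v^*(s)$ be the mean and variance of $p(dy\mid s)$. The value of a fixed \emph{evaluation policy} $\epol$ is $\theta_0=\int\epol f^*\,d\mu$, assumed finite.

We also fix a bounded nonrandom \emph{baseline} $f:\mathcal S\to[0,\infty)$ and put $\theta_f=\int\epol f\,d\mu$. The main case is $f=0$, which gives inverse probability weighting (IPW). Other choices give augmented IPW.

\begin{remark}[Pooled Weights]\label{rem:pool}
Put $N(s)=\sum_\tau n_\tau\pi_\tau(s)$. The \emph{pooled weight} is $\epol/N$ \citep{veach1995,agarwal2017}. For nonrandom policies and $f=f^*$, it gives the variance $\int(\epol)^2v^*/N\,d\mu$. This is the semiparametric bound of \citet{kallus2021} without the term for estimating $\theta_f$.
\end{remark}

\paragraph{Notations:} The symbols $\sum_D$ and $\prod_D$ run over all logged records $z=(\tau,s,y)$, where $\tau$ is the batch. For a possibly data-dependent function $g(\tau,s,y)$, let
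\[
\langle g\rangle=\sum_{\tau=1}^M n_\tau\iint\pi_\tau(s)\,g(\tau,s,y)\,p(dy\mid s)\,\mu(ds),
\]
with the realized $g$ and $\pi_\tau$ held fixed. We set $\pi_{M+1}=0$ and $n_{M+1}=0$.

\subsection{Patterns of Policy Update}
Call a record \emph{good} if $y>f(s)$ and \emph{bad} if $y<f(s)$. Write $B\preceq_sB'$ if the records of $B'$ at $s$ arise from those of $B$ by adding good records and deleting bad ones, possibly none. Write $\pi_{\tau+1}=U_\tau(B_\tau)$, where the map $U_\tau$ may depend on $\Omega_{\tau-1}$ in any way.

\begin{definition}[Monotone Update]\label{def:mono}
A map $U$ is \emph{monotone} if $\pi=U(B)$ and $\pi'=U(B')$ coincide whenever, for all $s$,
\begin{equation}\label{eq:perverse}
\pi(s)\ge\pi'(s)\ \Rightarrow\ B\preceq_sB',\qquad \pi(s)\le\pi'(s)\ \Rightarrow\ B'\preceq_sB.
\end{equation}
An algorithm is monotone if every $U_\tau$ is monotone for every history.
\end{definition}

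In words, the policy cannot be moved by giving good news only to the pairs it leaves and bad news only to the pairs it moves toward. The main source of examples is empirical risk minimization (ERM).

\begin{definition}[Monotone ERM]\label{def:erm}
Let $\mathcal H$ be any totally ordered family of real functions on $\mathcal S$, and let $\Gamma:\mathcal H\to\mathbb R$ be any penalty. Let the real loss $\ell(z,\cdot)$ be nonincreasing for good records $z$ and nondecreasing for bad ones. The \emph{fit} to a data set $B$ is the first minimizer, assumed to exist, of
\[
J_B(h)=\Gamma(h)+\sum_{z\in B}\ell(z,h(s)),\qquad h\in\mathcal H,
\]
where $s$ is the pair of $z$. The order serves only to break ties.
\end{definition}

\begin{proposition}\label{prop:examples}
In the following updates, every ingredient may depend on $\Omega_{\tau-1}$.
\begin{enumerate}
\item[(i)] Let $\pi_{\tau+1}(s)=G(s,\hat h(s))$, where $\hat h$ is a fit to $B_\tau$ and $G(s,\cdot)$ is nondecreasing. This update is monotone.
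\item[(ii)] Give each pair $s$ a possibly randomized index that depends on $B_\tau$ only through its records at $s$ and is nondecreasing for $\preceq_s$. Let $\pi_{\tau+1}(\cdot\mid x)$ be the law of the first action with the largest index, possibly mixed with a fixed exploration policy. This update is monotone.
\item[(iii)] Let $\hat h_a$ be a fit to the records of action $a$, and let $\pi_{\tau+1}(a\mid x)=G_a(x,\hat h_1(x),\dots,\hat h_K(x))$ be nondecreasing in $\hat h_a(x)$. Then Definition~\ref{def:mono} holds for all $B,B'$ that differ in the records of only one action.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:prelim}. For $f=0$, part (i) covers maximizing the IPW estimate, with $\ell=-y\,h(s)/\pi_\tau(s)$, over any policy class and with any penalty. Losses on earlier batches are absorbed in $\Gamma$. It also covers clipped objectives, reward-weighted likelihood, exponential weights over experts, and designs that minimize the estimated second moment of the pooled estimator.

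For binary rewards and $0\le f\le1$, part (ii) covers Beta--Bernoulli Thompson sampling, whose index is a uniformly chosen posterior quantile. Part (iii) then covers $\varepsilon$-greedy and softmax policies built on per-action logistic-loss fits from any model class.

\subsection{Related Work}
Martingale methods give two-sided asymptotic intervals \citep{luedtke2016,zhang2020,hadad2021,zhan2021,bibaut2021} and finite-sample bounds \citep{waudby2024}. Our recursive weights modify the stick-breaking construction of \citet{hadad2021}. The logarithmic form of our bound is that of \citet{sakhi2024} for a fixed logging policy.

For pooled weights, \citet{hahn2011} treat two batches with discrete covariates. \citet{li2023} allow general covariates, but split the experiment into independent folds and require the propensities to converge at the fourth-root rate. \citet{shen2026} and \citet{lisimchi2026} develop efficiency theory through directional stability and the average propensity, respectively. The same weights appear in adaptive importance sampling \citep{cornuet2012}.

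The closest precursors are \citet{nie2018} and \citet{shin2019}. They show that monotone sampling makes the sample mean of one arm negatively biased. Their condition changes one reward at a time, and Section~\ref{sec:examples} shows that it is too weak for a confidence bound on a policy value. Condition~\eqref{eq:perverse} instead resembles the sign-reversal condition of \citet{gale1965}. Our change of measure is a Poisson analogue of anticipative Girsanov formulas for monotone shifts on Wiener space \citep{ustunel2000}.

\section{OPE under Monotone Batch Update Policy}

\subsection{Strategy for OPE}
For nonrandom weights, one proves an exponential inequality by using the weights to tilt the law of the data. With hindsight weights, the tilt depends on the log that it generates. We show that the exponential moment then equals the expected number of \emph{self-consistent} logs (Appendix~\ref{app:count}). Under a monotone update, the feedback is negative. A pair that gains probability receives a smaller weight, and hence worse tilted data, which cannot explain the gain. So there is at most one self-consistent log, whatever the size of the policy class.

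\subsection{Estimator for OPE}
Let $w_\tau:\mathcal S\to[0,\infty)$ be weights computed from the log, with $w_\tau=0$ wherever $\pi_\tau=0$. Define
\[
u(\tau,s,y)=w_\tau(s)\{y-f(s)\},\qquad \widehat R=\theta_f+\sum_Du,\qquad V=\langle u^2\rangle,\qquad c=\sum_\tau n_\tau\pi_\tau w_\tau .
\]
The weights are \emph{complete} if $c=\epol$, in which case $\langle u\rangle=\theta_0-\theta_f$. They are \emph{predictable} if $w_\tau$ is determined by $\Omega_{\tau-1}$.

\begin{definition}[Look-Ahead Weights]\label{def:look}
The weights \emph{look one batch ahead} if $w_\tau(s)=F_\tau(s,\pi_{\tau+1}(s))$, where $F_\tau$ is determined by $\Omega_{\tau-1}$ and $F_\tau(s,\cdot)$ is nonincreasing.
\end{definition}

Predictable weights qualify, and so do the pooled weights when $M=2$. For $\lambda>0$ with $\lambda w_\tau f\le1$, the proposed lower confidence bound is
\begin{equation}\label{eq:L}
L_{\lambda,\alpha}=\theta_f+\frac1\lambda\Big\{\sum_D\log(1+\lambda u)-\log\frac1\alpha\Big\}.
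\end{equation}
For $f=0$, it uses only logged rewards and propensities. For other $f$, the term $\theta_f$ is the mean of a known function of i.i.d. covariates. It can be replaced by any standard lower bound, with the error probabilities added.

\subsection{Finite-Sample Properties}
For a nondecreasing $\phi:\mathbb R\to[0,\infty)$ with $\phi(0)=1$, put
\[
\mathcal E_\phi=\exp\big\{-\langle\phi(u)-1\rangle\big\}\prod_D\phi(u).
\]
For nonrandom weights and policies, this has mean one whenever $\langle\phi(u)\rangle<\infty$.

\begin{theorem}[Exponential Inequality for Hindsight Weights]\label{thm:main}
Suppose that the algorithm is monotone and the weights look one batch ahead. Then $\E[\mathcal E_\phi]\le1$ for every such $\phi$.
\end{theorem}

\begin{corollary}[Lower Confidence Bounds]\label{cor:lcb}
Suppose in addition that the weights are complete.
\begin{enumerate}
\item[(i)] If $\lambda w_\tau f\le1$ always holds, then $\Pp(L_{\lambda,\alpha}>\theta_0)\le\alpha$. For $f=0$, it is enough that $c\le\epol$.
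\item[(ii)] If $u\le b$ always holds for a constant $b>0$, then for all $v,t>0$,
\[
\Pp\big(\widehat R-\theta_0\ge\sqrt{2vt}+bt/3,\ V\le v\big)\le e^{-t}.
\]
\end{enumerate}
\end{corollary}

Part (ii) is Bernstein's inequality with the constants for independent data. For $f=0$, part (i) needs neither overlap nor bounded rewards. Two common departures from monotonicity have small explicit costs.

\begin{corollary}[Per-Action Models and Tuning]\label{cor:robust}
For the updates in Proposition~\ref{prop:examples}(iii), Corollary~\ref{cor:lcb}(i) holds with $K\log(1/\alpha)$ in place of $\log(1/\alpha)$ in \eqref{eq:L}. If each update chooses among $J$ monotone maps in an arbitrary data-dependent way, it holds with $\log(J^{M-1}/\alpha)$.
\end{corollary}

The next result bounds the distance from $L_{\lambda,\alpha}$ to $\theta_0$.

\begin{proposition}[Width]\label{prop:width}
Let $f=0$. Take any nonrandom nonnegative weight sequences $w^{(1)},w^{(2)},\dots$ and numbers $\gamma_j>0$ with $\sum_j\gamma_j\le1$. Put $c^{(j)}=\sum_\tau n_\tau\pi_\tau w^{(j)}_\tau$. With probability at least $1-\delta$, every $j$ with $w^{(j)}\le w$ satisfies
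\[
\theta_0-L_{\lambda,\alpha}\le\int(\epol-c^{(j)})f^*\,d\mu+\lambda V+\frac1\lambda\log\frac1{\alpha\delta\gamma_j}.
\]
\end{proposition}

The proofs are in Appendix~\ref{app:main}. The $w^{(j)}$ and $\gamma_j$ appear only in the analysis, so they may depend on the unknown environment and algorithm. For example, suppose that complete weights equal one sequence $w^{(1)}$ with high probability. Then the width is $2\sqrt{V\log(1/\alpha\delta)}$ at the best $\lambda$. Thus stability makes the bound tight, but the analyst need not assume it for validity.

\subsection{Weights of the Proposed Estimator}\label{sec:weights}

\paragraph{Forecast Weight:} We pool as if the next policy were kept until the end. Start from $Q_0=\epol$ and set
\begin{equation}\label{eq:forecast}
w_\tau=\frac{Q_{\tau-1}\,\mathbf 1[\pi_\tau>0]}{n_\tau\pi_\tau+\pi_{\tau+1}\sum_{\sigma>\tau}n_\sigma},\qquad Q_\tau=Q_{\tau-1}-n_\tau\pi_\tau w_\tau,
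\end{equation}
with $0/0=0$. Since $Q_{\tau-1}\ge0$ depends only on $\pi_1,\dots,\pi_\tau$, these weights look one batch ahead. They satisfy $c=\epol-Q_M\le\epol$. If $\pi_2=\dots=\pi_M$, induction gives $w_\tau=\epol/N$ wherever $\pi_\tau>0$, for any $\pi_1$. The variance is then that of Remark~\ref{rem:pool}.

\paragraph{Peak Weight:} For each $s$, find the first $\tau$ with $n_\tau\pi_\tau(s)>n_{\tau+1}\pi_{\tau+1}(s)$. Set $w_\tau(s)=\epol(s)/(n_\tau\pi_\tau(s))$ there and zero in the other batches. These weights also look one batch ahead. If each sequence $n_\tau\pi_\tau(s)$ is unimodal in $\tau$, the chosen term is at least $N(s)/M$. Hence $V$ is at most $M$ times its pooled value, however widely the propensities vary.

\paragraph{Limit of Hindsight:} Definition~\ref{def:look} cannot be relaxed among weights that depend on the propensities at the same pair.

\begin{theorem}[Characterization of Safe Weights]\label{thm:converse}
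Let $f=0$, $K=2$, and $n_\tau=Tr_\tau$ with fixed $r_\tau>0$. Consider
\[
w_\tau(s)=T^{-1}\epol(s)\,W_\tau\big(\pi_1(s),\dots,\pi_M(s)\big),
\]
where $W_\tau:(0,1)^M\to[0,\infty)$ and $\sum_\tau r_\tau\rho_\tau W_\tau(\rho)=1$ for all $\rho$. Let $T\to\infty$ with $\lambda\to\infty$ and $\lambda/T\to0$.
\begin{enumerate}
\item[(i)] Suppose that, for some $\tau<M$, the function $W_\tau$ depends on $(\rho_{\tau+2},\dots,\rho_M)$ or fails to be nonincreasing in $\rho_{\tau+1}$. Then there are $\Delta>0$ and, for each integer $T$, an environment with binary rewards, an evaluation policy, and a monotone algorithm such that
\[
\widehat R-\theta_0\xrightarrow{\mathrm p}\Delta,\qquad L_{\lambda,\alpha}-\theta_0\xrightarrow{\mathrm p}\Delta .
\]
\item[(ii)] Otherwise, Corollary~\ref{cor:lcb} applies. If some $W_\tau$ does depend on $\rho_{\tau+1}$, the conclusion of (i) holds with some $\Delta<0$.
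\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:converse}. Each such weighting therefore either has coverage at least $1-\alpha$ at every sample size, or has worst-case coverage tending to zero. In particular, full pooling is unsafe for general monotone algorithms when $M\ge3$. Part (ii) shows that the guarantee for these estimators is necessarily one-sided: an algorithm that overfits can make the bound loose.

\subsection{Main Algorithm}
Algorithm~\ref{alg} selects $\lambda$ by a union bound. Its output has coverage at least $1-\alpha$ under every monotone algorithm. To guard against looseness, one can run it and a martingale method at level $\alpha/2$ each, and report the larger bound.

\begin{algorithm}[h]
\caption{Look-ahead lower confidence bound ($f=0$)}\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} batches $B_\tau$, policies $\pi_\tau$, sizes $n_\tau$, policy $\epol$, level $\alpha$, and $k_{\max}$.
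\STATE At each logged pair, compute the weights \eqref{eq:forecast}.
\FOR{$k=0$ to $k_{\max}$}
\STATE Compute $L^{(k)}$ from \eqref{eq:L} with $\lambda=2^k$ and level $\alpha/\{(k+1)(k+2)\}$.
\ENDFOR
\STATE {\bfseries Output:} $\max_kL^{(k)}$.
\end{algorithmic}
\end{algorithm}

\section{Deficient Support Problem}
A behavior policy may give some pairs probability zero. \citet{kato2020} ask that each action be supported in some batch. We let that batch depend on the covariate and on the data.

\begin{assumption}\label{asm:support}
Almost surely, $N(s)>0$ whenever $\epol(s)>0$.
\end{assumption}

Under Assumption~\ref{asm:support}, both weights of Section~\ref{sec:weights} are complete. Indeed, if $N(s)>0$, some $\tau$ has $\pi_\tau(s)>0=\pi_{\tau+1}(s)$. Then \eqref{eq:forecast} gives $Q_\tau(s)=0$, and the peak weight is assigned by batch $\tau$.

Support is often lost because actions are dropped for good. In that case, all batches can be pooled.

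\begin{definition}[Irreversible Updates]\label{def:irr}
Each pair has a status $e_\tau(s)\in\{-1,0,1\}$, meaning dropped, open, or adopted. Initially $e_1=0$, and a nonzero status never changes. We require the following.
\begin{enumerate}
\item[(a)] The policy $\pi_\tau$ is determined by $(\zeta,e_1,\dots,e_\tau)$ and lies between nonrandom functions $\underline\pi_\tau\le\overline\pi_\tau$. It equals $\underline\pi_\tau$ on dropped pairs and $\overline\pi_\tau$ on adopted pairs.
\item[(b)] The status $e_{\tau+1}$ is a fit, in the sense of Definition~\ref{def:erm}, to all records of $B_1,\dots,B_\tau$. The family, penalty, and loss are determined by $(\zeta,e_1,\dots,e_\tau)$.
\end{enumerate}
\end{definition}

Examples are successive halving by IPW scores, futility stopping against a benchmark, and adaptive enrichment that retains a subpopulation from an arbitrary class of sets.

\begin{theorem}[Full Pooling]\label{thm:elim}
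Under irreversible updates, for any $M$, the pooled weights $w_\tau=\mathbf 1[\pi_\tau>0]\,\epol/N$ satisfy $\E[\mathcal E_\phi]\le1$. Under Assumption~\ref{asm:support}, both conclusions of Corollary~\ref{cor:lcb} hold for them.
\end{theorem}

The proof is in Appendix~\ref{app:elim}.

\section{Fixed Batch Sizes}\label{sec:fixed}
Now let batch $\tau$ contain exactly $n_\tau$ records. We assume that the update rules are defined, and satisfy their hypotheses, for batches of every size.

\begin{corollary}\label{cor:fixed}
With fixed sizes, Theorems~\ref{thm:main} and~\ref{thm:elim} hold with $\E[\mathcal E_\phi]\le C$, where $C=\prod_\tau e\sqrt{n_\tau}$. Suppose further that $f=0$, that policies and weights ignore records with zero reward, and that $p(y>0\mid s)\le q<1$ for all $s$. Then one can take $C=(1-q)^{-M}$. In either case, Corollary~\ref{cor:lcb}(i) holds with $\log(C/\alpha)$ in place of $\log(1/\alpha)$ in \eqref{eq:L}.
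\end{corollary}

The proof is in Appendix~\ref{app:fixed}. IPW policy learning ignores zero rewards. With ten batches and click rates of at most $1\%$, we get $C<1.11$.

\section{Off-Policy Learning}
Let $\Pi$ be a finite class of candidate policies. Compute a bound $L(\pi)$ for each at level $\alpha/|\Pi|$, and let $\hat\pi$ maximize it. Write $R(\pi)$ for the value of $\pi$. With probability at least $1-\alpha$, we have $R(\hat\pi)\ge L(\hat\pi)$, and hence $R(\pi)-R(\hat\pi)\le R(\pi)-L(\pi)$ for all $\pi\in\Pi$. The certificate pays for the candidates only, and not for the class that the logging algorithm searched.

\section{Examples}\label{sec:examples}
We give two analytic examples. Both use $M=K=2$, $f=0$, and an evaluation policy that always takes action $1$. That action pays a $\mathrm{Bernoulli}(1/2)$ reward, so $\theta_0=1/2$.

\paragraph{A Polynomial Gain over Predictable Weights:} Let $X$ be uniform on $d$ points, let $n_1=n_2=n=d^3$, and let $\pi_1(1\mid x)=1/d$. Action $2$ pays $1$ at one unknown covariate $x_0$ and $0$ elsewhere. The second policy is the deterministic maximizer of the IPW estimate, with ties going to action $1$. At $x_0$, the two IPW sums concentrate at $d^2/2$ and $d^2$. So, with probability tending to one, action $1$ is dropped exactly at $x_0$. The pooled weights then have $V\le1/n$. With $\lambda=\sqrt n$, Proposition~\ref{prop:width} shows that the valid bound $L_{\lambda,\alpha}$ falls short of $\theta_0$ by $O_p(n^{-1/2})$.

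Now fix $w_1$ in advance and put $b_x=nw_1(x,1)/d$. If $b_x\le1/2$ for some $x$, then for $x_0=x$ the unassigned value at $x_0$ is at least $1/(4d)$. Otherwise, the first batch alone gives $V\ge1/(8d^2)$. So, for predictable weights with $c\le\epol$, the unassigned value or $\sqrt V$ is at least $n^{-1/3}/4$ for some $x_0$. A uniform union bound over the $2^d$ possible second policies also gives order $n^{-1/3}$.

\paragraph{Coordinatewise Monotonicity Is Not Enough:} Let $X$ be uniform on $T$ points, let $n_1=n_2=T$, and let $\pi_1(1\mid x)=1/2$. The first-batch success counts $S_x$ of action $1$ are i.i.d. $\mathrm{Poisson}(1/4)$. Set $\pi_2(1\mid x)=0$ if $\sum_{x'\ne x}S_{x'}$ is odd, and $1/2$ otherwise. No propensity depends on its own pair's rewards, so each is weakly monotone in them.

With probability at least $1/2$, the total $\sum_xS_x$ is even. On that event, the pooled estimator is the average of
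\[
2S_x\mathbf 1[S_x\text{ odd}]+(S_x+S_x')\mathbf 1[S_x\text{ even}],
\]
where the $S_x'$ are independent $\mathrm{Poisson}(1/4)$ variables. These terms are i.i.d. with mean $1/2+e^{-1/2}/4$. The estimator thus overstates $\theta_0$ by a constant about half of the time.

\section{Conclusion}
Under monotone updates, a lower confidence bound can use exactly one batch of hindsight with no cost for the complexity of the policy class. Under irreversible updates, it can use all batches. The guarantees are one-sided, and Theorem~\ref{thm:converse} shows that this is unavoidable for these weights. We have not established monotonicity for LinUCB or for nonconvex training that stops short of a minimizer. For such algorithms, Lemma~\ref{lem:count} reduces the problem to bounding the expected number of self-consistent logs.

\appendix

\section{Preliminaries}\label{app:prelim}

\subsection{Mathematical Tools}
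\begin{proposition}[Multivariate Mecke Equation, \citet{last2017}, Theorem 4.4]\label{prop:mecke}
Let $\Xi$ be a Poisson process with $\sigma$-finite intensity $\kappa$. For measurable $g\ge0$,
\[
\E\sum_{\xi_1,\dots,\xi_k\in\Xi}^{\ne}g(\xi_1,\dots,\xi_k,\Xi)=\int\E\,g\Big(\xi_1,\dots,\xi_k,\Xi+\sum_i\delta_{\xi_i}\Big)\,d\kappa^k,
\]
where the sum runs over ordered tuples of distinct points.
\end{proposition}

\begin{lemma}[Exchange]\label{lem:exchange}
Let $h$ and $h'$ be the fits to $B$ and $B'$, with the same family, penalty, and loss. Suppose that $B\preceq_sB'$ whenever $h(s)>h'(s)$, and that $B'\preceq_sB$ whenever $h(s)<h'(s)$. For data from several batches, these relations are required in each batch. Then $h=h'$.
\end{lemma}

\begin{proof}
A record $z$ contributes $d(z)=\ell(z,h(s))-\ell(z,h'(s))$ to $J(h)-J(h')$. If $h(s)=h'(s)$, then $d(z)=0$. If $h(s)>h'(s)$, passing from $B$ to $B'$ adds good records, which have $d\le0$, and deletes bad ones, which have $d\ge0$. If $h(s)<h'(s)$, it deletes good records, which have $d\ge0$, and adds bad ones, which have $d\le0$. Together with optimality, this gives
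\[
0\le J_{B'}(h)-J_{B'}(h')\le J_B(h)-J_B(h')\le0 .
\]
So both functions minimize both objectives. Since each is a first minimizer, neither precedes the other, and $h=h'$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:examples}}
Let $B,B'$ satisfy \eqref{eq:perverse}.

(i) If $\hat h(s)>\hat h'(s)$, then $\pi(s)\ge\pi'(s)$, so $B\preceq_sB'$. The reverse case is symmetric. Lemma~\ref{lem:exchange} gives $\hat h=\hat h'$, and so $\pi=\pi'$.

(ii) Fix $x$ and let $A=\{a:\pi(a\mid x)>\pi'(a\mid x)\}$. Use the same index randomization for both batches. By \eqref{eq:perverse}, passing from $B$ to $B'$ weakly raises the indices in $A$ and weakly lowers the others. So if the winner lies in $A$ under $B$, the winner under $B'$ does too. Hence $\pi(A\mid x)\le\pi'(A\mid x)$, which forces $A=\emptyset$. Both policies sum to one, so they agree at $x$.

(iii) If the batches differ only for action $a$, the other fits agree. Then $\hat h_a(x)>\hat h_a'(x)$ implies $\pi(a\mid x)\ge\pi'(a\mid x)$. The argument for (i) gives $\hat h_a=\hat h'_a$. \qed

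\section{Counting Self-Consistent Logs}\label{app:count}
Condition on the seed $\zeta$. Let $\mathcal Z$ be the space of records $z=(\tau,s,y)$. Give it the finite measure $\nu$ that equals $n_\tau\,\mu(ds)\,p(dy\mid s)$ on batch $\tau$. Any finite multiset $D$ in $\mathcal Z$ determines policies $\pi^D_\tau$ and weights $w^D_\tau$, and hence the function
\begin{equation}\label{eq:H}
H_D(\tau,s,y)=\pi_\tau^D(s)\,\phi\big(w^D_\tau(s)\{y-f(s)\}\big).
\end{equation}
Let $\Xi$ be a Poisson process on $\mathcal Z\times(0,\infty)$ with intensity $\nu\otimes\mathrm{Leb}$. Write $\Xi[H]$ for the multiset of first coordinates of the points $(z,t)\in\Xi$ with $t\le H(z)$. Call a finite $D$ \emph{self-consistent} if $\Xi[H_D]=D$.

\begin{lemma}\label{lem:count}
For every algorithm and every weight rule,
\[
\E[\mathcal E_\phi\mid\zeta]=\E\,\#\{D:\ D\text{ is self-consistent}\}.
\]
\end{lemma}

\begin{proof}
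Define a measure $\Lambda$ on finite multisets by
\[
\int g\,d\Lambda=\sum_{k\ge0}\frac1{k!}\int g(\{z_1,\dots,z_k\})\,d\nu^k .
\]
It is the product of the analogous measures for the $M$ batches. By \eqref{eq:dgp}, the conditional density of $B_\tau$ given the past is $e^{-n_\tau}\prod_{B_\tau}\pi_\tau(s)$. Hence the log has $\Lambda$-density $e^{-\sum_\tau n_\tau}\prod_D\pi^D_\tau(s)$. Since $\langle\phi(u)-1\rangle=\int H_D\,d\nu-\sum_\tau n_\tau$,
\begin{equation}\label{eq:integral}
\E[\mathcal E_\phi\mid\zeta]=\sum_{k\ge0}\frac1{k!}\int e^{-\int H_Dd\nu}\prod_{i=1}^kH_D(z_i)\,d\nu^k,\qquad D=\{z_1,\dots,z_k\},
\end{equation}
with $e^{-\infty}=0$.

Let $C_D=\{(z,t):t\le H_D(z)\}$. Self-consistent logs of size $k$ correspond one-to-one to sets of $k$ distinct points $(z_i,t_i)\in\Xi$ with the following property: for $D=\{z_1,\dots,z_k\}$, all $k$ points lie in $C_D$ and $\Xi(C_D)=k$. By Proposition~\ref{prop:mecke}, their expected number is
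\[
\frac1{k!}\int\prod_{i=1}^k\mathbf 1[t_i\le H_D(z_i)]\ \Pp\big(\Xi(C_D)=0\big)\,d(\nu\otimes\mathrm{Leb})^k .
\]
The probability equals $e^{-\int H_Dd\nu}$. Integrating out the $t_i$ and summing over $k$ gives \eqref{eq:integral}.
\end{proof}

\begin{lemma}\label{lem:compare}
Let $D,D'$ be self-consistent for the same $\Xi$. Suppose that $\pi_\tau(s)=\pi'_\tau(s)$ and $w_\tau(s)\le w'_\tau(s)$. Then $B_\tau\preceq_sB'_\tau$.
\end{lemma}

\begin{proof}
Since $\phi$ is nondecreasing, \eqref{eq:H} gives $H_D\le H_{D'}$ at $(\tau,s,y)$ when $y\ge f(s)$, and $H_D\ge H_{D'}$ when $y\le f(s)$. The multiplicity of $z$ in $\Xi[H]$ is nondecreasing in $H(z)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main} and Its Consequences}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:count}, it suffices to show that any two self-consistent logs $D,D'$ are equal. We argue by induction on $\tau$. Suppose that $B_\sigma=B_\sigma'$ for all $\sigma<\tau$. Then the two logs share $\pi_\tau$ and $F_\tau$, and also $U_\tau$ if $\tau<M$.

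Let $\tau<M$. If $\pi_{\tau+1}(s)\ge\pi'_{\tau+1}(s)$, then $w_\tau(s)\le w'_\tau(s)$ by Definition~\ref{def:look}. Lemma~\ref{lem:compare} gives $B_\tau\preceq_sB'_\tau$. The same holds with the logs exchanged. So \eqref{eq:perverse} holds, and monotonicity gives $\pi_{\tau+1}=\pi'_{\tau+1}$. For $\tau=M$, this equality holds by convention.

It follows that $w_\tau=w'_\tau$, so $H_D=H_{D'}$ on batch $\tau$. Self-consistency gives $B_\tau=B'_\tau$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lcb}]
(i) Take $\phi(u)=\max(1+\lambda u,0)$. Since $y\ge0$ and $\lambda w_\tau f\le1$, this equals $1+\lambda u$ at every record. Under either hypothesis, $\langle u\rangle=\int c(f^*-f)\,d\mu\le\theta_0-\theta_f$. Hence
\[
\mathcal E_\phi\ge\alpha^{-1}\exp\{\lambda(L_{\lambda,\alpha}-\theta_0)\},
\]
and Markov's inequality applies.

(ii) Take $\phi(u)=e^{\lambda u}$ with $1/\lambda=b/3+\sqrt{v/(2t)}$. For $u\le b$, we have $e^{\lambda u}-1-\lambda u\le\lambda^2u^2/\{2(1-\lambda b/3)\}$. On the stated event,
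\[
\log\mathcal E_\phi\ge\lambda\big(\widehat R-\theta_0-\sqrt{vt/2}\big)\ge\lambda\big(\sqrt{vt/2}+bt/3\big)=t .
\]
Markov's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:robust}]
Let $\mathcal E^a_\phi$ be the statistic obtained by setting the weights of all actions other than $a$ to zero. For these weights, the batches $B_\tau,B'_\tau$ in the induction above can differ only for action $a$. So Proposition~\ref{prop:examples}(iii) gives $\E\,\mathcal E_\phi^a\le1$. Since $\mathcal E_\phi=\prod_a\mathcal E^a_\phi$, the arithmetic--geometric mean inequality gives $\E\,\mathcal E_\phi^{1/K}\le1$.

For the second claim, the same induction shows that two self-consistent logs with the same $M-1$ choices of maps are equal. So $\E\,\mathcal E_\phi\le J^{M-1}$. In both cases, we conclude by Markov's inequality as before.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:width}]
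Let $u_j=w^{(j)}_\tau(s)y\ge0$. This function is nonrandom, so conditioning on one batch at a time in \eqref{eq:dgp} gives
\[
\E\Big[\exp\Big\langle\frac{\lambda u_j}{1+\lambda u_j}\Big\rangle\prod_D\frac1{1+\lambda u_j}\Big]=1 .
\]
Apply Markov's inequality and a union bound, and use $r/(1+r)\ge r-r^2$ for $r\ge0$. With probability at least $1-\delta$, all $j$ with $\langle u_j^2\rangle<\infty$ satisfy
\[
\sum_D\log(1+\lambda u_j)\ge\lambda\langle u_j\rangle-\lambda^2\langle u_j^2\rangle-\log\frac1{\delta\gamma_j}.
\]
We may assume $V<\infty$. If $w^{(j)}\le w$, then $u_j\le u$ and $\langle u_j^2\rangle\le V$. Substituting $\langle u_j\rangle=\int c^{(j)}f^*\,d\mu$ gives the claim.
\end{proof}

\section{Proof of Theorem~\ref{thm:converse}}\label{app:converse}
In case (i), there are $\tau<M$ and paths $\rho,\rho'$ that agree up to $\tau$, with $\rho'_{\tau+1}\ge\rho_{\tau+1}$ and $W_\tau(\rho')>W_\tau(\rho)$. In case (ii), the weights are complete and satisfy Definition~\ref{def:look}. If $W_\tau$ depends on $\rho_{\tau+1}$, there are such paths with $W_\tau(\rho')<W_\tau(\rho)$.

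\subsection*{Step 1: Construction}
Let $X$ be uniform on $T$ points. Action $1$ pays a $\mathrm{Bernoulli}(1/2)$ reward and action $2$ pays $0$. The evaluation policy takes action $1$, so $\theta_0=1/2$. Let $S_{x,\sigma}$ count the successes at $x$ in batch $\sigma$. The propensity of action $1$ at $x$ follows $\rho$ through batch $\tau$. Afterward it follows $\rho'$ if $S_{x,\tau}\ge1$, and $\rho$ otherwise.

Every update other than $U_\tau$ ignores the newest batch and is therefore monotone. Suppose that $U_\tau(B)$ gives $(x,1)$ more probability than $U_\tau(B')$ does. Then $B$ has a success there and $B'$ has none, so \eqref{eq:perverse} fails. By symmetry, $U_\tau$ is monotone.

\subsection*{Step 2: The Limit}
The estimator $\widehat R$ is the average over $x$ of $G_x=\sum_\sigma W_\sigma(\text{path at }x)\,S_{x,\sigma}$. By Poisson splitting, the $G_x$ are i.i.d., and their law does not depend on $T$. Put $m=r_\tau\rho_\tau$ and $q_0=\Pp(S_{x,\tau}=0)=e^{-m/2}$. Conditioning on whether $S_{x,\tau}=0$ and using the normalization of $W$, the batches $\sigma\ne\tau$ contribute
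\[
\tfrac12q_0\{1-mW_\tau(\rho)\}+\tfrac12(1-q_0)\{1-mW_\tau(\rho')\}
\]
to $\E G_x$. Batch $\tau$ contributes $\frac12mW_\tau(\rho')$, because any success there selects $\rho'$. The law of large numbers gives
\[
\widehat R-\theta_0\xrightarrow{\mathrm p}\Delta=\tfrac12q_0m\{W_\tau(\rho')-W_\tau(\rho)\}.
\]
Finally,
\[
0\le\widehat R-L_{\lambda,\alpha}\le\frac\lambda2\sum_Du^2+\frac{\log(1/\alpha)}\lambda=O_p(\lambda/T)+O(1/\lambda),
\]
which tends to zero. \qed

\section{Proof of Theorem~\ref{thm:elim}}\label{app:elim}
Let $D,D'$ be self-consistent. Suppose that their statuses differ, and take the first $\tau$ with $e_{\tau+1}\ne e'_{\tau+1}$. By Definition~\ref{def:irr}, the policies agree through batch $\tau$. The two statuses are fits with the same family, penalty, and loss.

Let $e_{\tau+1}(s)>e'_{\tau+1}(s)$. Then $s$ is adopted under $D$ or dropped under $D'$, and it stays so. In either case, $\pi_\sigma(s)\ge\pi'_\sigma(s)$ for all $\sigma>\tau$, so $N(s)\ge N'(s)$. Thus $w_\sigma(s)\le w'_\sigma(s)$ for all $\sigma\le\tau$. Lemma~\ref{lem:compare} gives $B_\sigma\preceq_sB'_\sigma$ for these $\sigma$. The reverse case is symmetric. Lemma~\ref{lem:exchange} now gives $e_{\tau+1}=e'_{\tau+1}$, a contradiction.

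So all statuses agree, and hence so do all policies and weights. Then $H_D=H_{D'}$ and $D=D'$. Lemma~\ref{lem:count} gives $\E\,\mathcal E_\phi\le1$. The pooled weights are complete under Assumption~\ref{asm:support}. The proof of Corollary~\ref{cor:lcb} uses only these two facts. \qed

\section{Proof of Corollary~\ref{cor:fixed}}\label{app:fixed}
In model \eqref{eq:dgp}, the batch sizes are independent. Conditioning on $|B_\tau|=n_\tau$ for all $\tau$ gives the fixed-size model. This event has probability at least $\prod_\tau(e\sqrt{n_\tau})^{-1}$, because $n!\le e\,n^{n+1/2}e^{-n}$. Since $\mathcal E_\phi\ge0$, the first claim follows.

For the second claim, $\mathcal E_\phi$ depends only on the seed and the records with positive reward. Fix a batch of size $n$, and let $\beta\le q$ be its conditional probability of a positive reward. The number of such records is $\mathrm{Binomial}(n,\beta)$ in the fixed-size model and $\mathrm{Poisson}(n\beta)$ in \eqref{eq:dgp}. Given that number, the records have the same law in both models.

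The ratio of the two probability mass functions is at most $1/(1-\beta)$; see \citet{dumbgen2020}. For completeness, the ratio at $k\le n$ equals
\[
e^{n\beta}(1-\beta)^n\exp\sum_{0\le i<k}g(i),\qquad g(t)=\log\frac{1-t/n}{1-\beta}.
\]
The function $g$ is decreasing and vanishes at $n\beta$. Therefore
\[
\sum_{0\le i<k}g(i)\le g(0)+\int_0^{n\beta}g(t)\,dt=-\log(1-\beta)-n\beta-n\log(1-\beta),
\]
which gives the bound. Multiplying over batches, the fixed-size law of the positive records has density at most $(1-q)^{-M}$ with respect to the Poisson law. Hence $\E\,\mathcal E_\phi\le(1-q)^{-M}$. The confidence statement follows from Markov's inequality. \qed

\end{document}
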